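# Realizing the β-reach of a subset of $\mathbb R^d$ as the reach of a nearby set

Claude

*Autonomous unpublished manuscript*

**Abstract.** The β-reach of a closed set, introduced by Cotsakis, is meant to be the reach that the set would have without its features of size less than $\beta$. We ask whether those features can really be removed, and show that they can. If the β-reach of $A\subseteq\mathbb R^d$ exceeds $r\ge4\beta$, then an explicit double offset of $A$ contains $A$, has reach greater than $r-3\beta$, and lies within Hausdorff distance $\beta(\log_2\min\{d,r/\beta\}+C)$ of $A$, where $C$ is absolute. In the plane, a second construction reduces the loss of reach to $O(\beta^2/r)$. The logarithmic factor and both orders of loss are optimal. In dimension three and higher, the obstruction is a jammed periodic arrangement of arcs and points. For a point cloud, the β-reach thus gives a computable lower bound on the reach of an explicit set that fits the data.

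## 1 Introduction

Sets of positive reach [14] retain much of the geometry of convex sets, but the reach itself is fragile. One shallow re-entrant corner makes it zero, and the reach of a point cloud is half of its smallest gap. Several relaxations have been designed to overlook such features, among them the $\mu$-reach [5], the spherical distortion radius [1] and the β-reach [10]. The last of these starts from a formula for the reach as an infimum over pairs of points, and discards the pairs whose midpoint is closer than $\beta$ to the set (see Definition 3). It can be computed exactly for a point cloud in any dimension. Cotsakis [10] interprets it, informally, as the reach with small features ignored. Discarding pairs from an infimum does not produce a set, however. *Is there a set within distance $O(\beta)$ of $A$ whose reach is essentially as large as the β-reach of $A$?*

When the β-reach is infinite, this is a question about approximately convex sets. Improving on [4], Dilworth, Howard and Roberts [12] show that if all midpoints of $A\subseteq\mathbb R^d$ lie within $\beta$ of $A$, then its convex hull lies within $\beta(\log_2d+2)$ of $A$. They also find the sharp constant. Bounds in terms of the diameter appear in [13].

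For finite reach there is no hull to fall back on, since a smallest superset of reach at least $r$ need not exist [8]. Colesanti and Manselli show that the $r$-convex hull of [17] has reach at least $r$ in two cases: when the complement of the open $r$-offset does, and when the set is a connected subset of an open planar disc of radius $r$ ([8, Theorems 4.4 and 4.8]; see also [16]). Chazal, Cohen-Steiner, Lieutier and Thibert [6] prove that the closure of the complement of the $r$-offset has reach at least $\mu r$ when $r$ is below the $\mu$-reach, and deduce the regularity of double offsets. For a point cloud, that hypothesis confines $r$ to the scale of the smallest gap. Convexity defects are related to critical points of the distance function in [2]. For manifolds, the fitting procedure of [15] recovers the reach up to a dimensional factor, and [11] smooths a manifold that already has positive reach with arbitrarily small loss.

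We answer the question for arbitrary closed sets, with no assumption of smoothness or local flatness. Suppose that the β-reach of $A$ exceeds $r$. Dilating $A$ by $r$ and eroding by about $r-2\beta$ yields a set of reach greater than $r-3\beta$, within distance $\beta(\log_2\min\{d,r/\beta\}+C)$ of $A$ (see Theorem 1). For fixed $d$, both errors are linear in $\beta$, although the hypothesis lets $A$ bend too sharply on all chords of length up to about $\sqrt{8r\beta}$. In the plane, a topological argument improves the loss of reach to $52\beta^2/r$ (see Theorem 2).

We then show that the logarithm is needed, with leading coefficient 1 (see Proposition 1), and that the worst-case loss of reach has exact order $\beta^2/r$ for $d=2$ and exact order $\beta$ for $d\ge3$ (see Theorem 3). For point clouds, our results complement the upper bounds of [10] with lower bounds (see Corollary 2).

Section 2 fixes notation and collects elementary facts. Section 3 presents the two constructions and their consequences for point cloud data. Section 4 gives the examples that establish optimality. The longer proofs are in Section 5.

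## 2 Definitions and basic notions

Throughout, $d\ge2$ and $A$ is a non-empty closed subset of $\mathbb R^d$. We write $B(x,r)$ and $B^\circ(x,r)$ for closed and open Euclidean balls, $d_H$ for the Hausdorff distance, and $\delta_A$ for the distance to $A$, with $\delta_\emptyset:=\infty$. The set of points of $A$ nearest to $y$ is $\Gamma_A(y)$.

Two standard formulas are used repeatedly. If $x=\sum_i\lambda_ia_i$ is a convex combination, then for all $z\in\mathbb R^d$,
$$\sum_i\lambda_i|z-a_i|^2=|z-x|^2+V,\qquad V:=\sum_i\lambda_i|a_i-x|^2=\frac12\sum_{i,j}\lambda_i\lambda_j|a_i-a_j|^2.\tag{1}$$
We call $V$ the *variance* of the combination. Also, the one-sided derivative of $\delta_A^2$ at $y$ in the direction $v$ is
$$\min_{a\in\Gamma_A(y)}2\langle y-a,v\rangle.\tag{2}$$

### 2.1 Dilation, erosion, and the double offset

**Definition 1 (The double offset).** For $0<\rho\le r$, let
$$A_r:=\{\delta_A\le r\},\qquad K_r(A):=\{\delta_A\ge r\},\qquad D_{r,\rho}(A):=K_\rho(K_r(A)).$$

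The closed set $D_{r,\rho}(A)$ is obtained by dilating $A$ by an open ball of radius $r$ and eroding by an open ball of radius $\rho$. It contains $A$. The set $D_{r,r}(A)$ is the *$r$-convex hull* of $A$.

### 2.2 The reach and the β-reach

**Definition 2 (The reach).** For a closed set $S$, $\operatorname{reach}(S)$ is the supremum of the $r\ge0$ such that every point within distance $r$ of $S$ has a unique nearest point in $S$.

The following facts are well known; compare [3, Lemma 1].

**Lemma 1.** *Let $S$ be closed, and let $0<\rho\le\operatorname{reach}(S)$ be finite.*

*(a) If $x$ is a convex combination of points of $S$ with variance $V<\rho^2$, then $\delta_S(x)\le\rho-\sqrt{\rho^2-V}\le V/\rho$.*

*(b) Two points of $S$ at distance less than $2\rho$ are joined by a path in $S$.*

*Proof of Lemma 1.* In (a), we have $\delta_S(x)\le\sqrt V<\rho$, and we may assume $x\notin S$. Prolong the segment from the nearest point of $S$ through $x$ to length $\rho$. By [14, Theorem 4.8(7)], its endpoint $z$ satisfies $\delta_S(z)=\rho$. Equation (1) gives $\rho^2\le(\rho-\delta_S(x))^2+V$, as required. For (b), project the segment between the two points onto $S$. The projection is continuous by [14, Theorem 4.8(4)]. ∎

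**Definition 3 (The β-reach [10]).** For $0<x\le\alpha/2$, let $g_\alpha(x):=\frac{\alpha^2}{8x}+\frac x2$. For $\beta>0$,
$$\operatorname{reach}_\beta(A):=\inf\Big\{g_{|a_2-a_1|}(x):\ a_1,a_2\in A,\ x=\delta_A\Big(\frac{a_1+a_2}2\Big)\ge\beta\Big\},$$
where $\inf\emptyset=\infty$.

The function $g_{2h}$ decreases strictly from $\infty$ to $h$ on $(0,h]$. It takes the value $r\ge h$ at
$$\varphi_r(h):=r-\sqrt{r^2-h^2},$$
which increases with $h$ and decreases with $r$. For $0<\beta\le r<\infty$, we set
$$\ell:=\sqrt{2r\beta-\beta^2},\qquad\text{so that}\qquad\varphi_r(\ell)=\beta.$$

**Lemma 2.** *Let $0<\beta\le r<\infty$.*

*(a) If $r\le\operatorname{reach}_\beta(A)$, and $a_1,a_2\in A$ have midpoint $m$ and distance $2h\le2r$, then $\delta_A(m)\le\max\{\beta,\varphi_r(h)\}$.*

*(b) If $r<\operatorname{reach}_\beta(A)$ and $\delta_A(y)\le r$, then $\operatorname{diam}\Gamma_A(y)\le2\ell$.*

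*(c) Suppose that $A$ is a union of pieces at mutual distance at least $2r$, and that the midpoint of any two points of one piece is at distance less than $\beta$ from $A$. Then $\operatorname{reach}_\beta(A)\ge r$.*

*Proof of Lemma 2.* Item (a) follows from the monotonicity of $g_{2h}$, and item (c) from $g_{2h}\ge h$. For (b), let $s=\delta_A(y)$, and let $a_1,a_2\in\Gamma_A(y)$ have midpoint $m$ and distance $2h>0$. Then $x:=\delta_A(m)\ge s-|y-m|=\varphi_s(h)$, so $g_{2h}(x)\le s<\operatorname{reach}_\beta(A)$. This forces $x<\beta$. Hence $\varphi_r(h)\le\varphi_s(h)<\beta=\varphi_r(\ell)$, and $h<\ell$. ∎

## 3 Sets of positive reach from the β-reach

### 3.1 A lower bound for the reach of a double offset

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\beta>0$ and $4\beta\le r<\operatorname{reach}_\beta(A)$, and define*
$$\rho:=\sqrt{r^2-4r\beta+2\beta^2},\qquad S:=D_{r,\rho}(A).$$
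*Then $A\subseteq S$,*
$$\operatorname{reach}(S)\ge\rho>r-3\beta,\tag{3}$$
*and*
$$d_H(A,S)\le\beta\big(\log_2\min\{d,r/\beta\}+C\big).\tag{4}$$
*Moreover, $\{\delta_S<\rho\}=\{\delta_A<r\}$.*

The bound (4) uses the following local version of the results of [12, 13], which is proved in Section 5.

**Lemma 3.** *Under the hypotheses of Theorem 1, let $T\subseteq A$ be compact with $\operatorname{diam}T\le2\ell$. Then $\delta_A\le\beta(\log_2\min\{d,r/\beta\}+C_0)$ on $\operatorname{conv}T$, where $C_0$ is absolute.*

*Proof of Theorem 1.* Note that $\rho^2=r^2-2\ell^2$, and that $\rho^2-(r-3\beta)^2=2r\beta-7\beta^2>0$. Write $K=K_r(A)$ and $\Gamma=\Gamma_A$.

We first prove (3). Let $z\notin S\cup K$, and let $y$ be a point of $K$ nearest to $z$. Then $0<|z-y|<\rho$ and $\delta_A(y)=r$. By Lemma 2(b), every $x\in\operatorname{conv}\Gamma(y)$ is a convex combination of points of $\Gamma(y)$ with variance $V\le2\ell^2$. Applying (1) at $y$ and at an arbitrary $w\in K$ gives
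$$|w-x|^2\ge r^2-V=|y-x|^2\ge\rho^2.\tag{5}$$

We claim that $\operatorname{conv}\Gamma(y)$ meets the ray from $y$ through $z$. If not, separation gives a vector $v$ with $\langle v,z-y\rangle\ge0$ and $\max_{a\in\Gamma(y)}\langle v,a-y\rangle<0$. After adding a small multiple of $z-y$ to $v$, we may take both inequalities to be strict. By (2), for small $\epsilon>0$ the point $y+\epsilon v$ lies in $K$. It is also closer to $z$ than $y$ is, a contradiction.

Let $x$ be a point of $\operatorname{conv}\Gamma(y)$ on this ray, and let $c$ be the point of the ray at distance $\rho$ from $y$. By (5), the ball $B^\circ(x,|y-x|)$ misses $K$ and contains $B^\circ(c,\rho)$. Thus $c\in S$. On the other hand, $S$ misses $B^\circ(y,\rho)$, and $c$ is the unique point outside that ball nearest to $z$. So $c$ is the unique point of $S$ nearest to $z$, and $\delta_S(z)<\rho$. Since $\delta_S\ge\rho$ on $K$, this proves (3) and the identity $\{\delta_S<\rho\}=\mathbb R^d\setminus K$.

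We now prove (4). Fix any $c\in S$. The function
$$F(y):=\delta_A(y)^2-|y-c|^2=\min_{a\in A}\big(|a-c|^2-2\langle a-c,y-c\rangle\big)\tag{6}$$
is concave. By (2), its superdifferential at $y$ is $2(c-\operatorname{conv}\Gamma(y))$. Let $y$ maximize $F$ on $B(c,\rho)$. The optimality condition provides $x\in\operatorname{conv}\Gamma(y)$ and $\kappa\ge0$ such that
$$c-x=\kappa(y-c),\qquad\text{with }\kappa=0\text{ unless }|y-c|=\rho.\tag{7}$$
Since $B^\circ(c,\rho)$ misses $K$, we have $|x-y|\le\delta_A(y)\le r$. By (7), either $c=x$ or $|c-x|=|x-y|-\rho\le r-\rho$. In both cases, $\delta_A(c)\le\delta_A(x)+3\beta$. By Lemma 2(b), Lemma 3 applies to $T=\Gamma(y)$, and (4) follows with $C=C_0+3$. ∎

**Remark 1.** Lemma 2(b) says that the $\lambda$-medial axis of [7] stays at distance greater than $r$ from $A$ whenever $\lambda>\sqrt2\,\ell$. The step from there to (3) is the estimate of [6] with $\mu=\rho/r$. We have given a proof because the hypothesis of [6] is unavailable at small distances from $A$.

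Two familiar consequences of positive reach now pass to the β-reach.

**Corollary 1.** *In Theorem 1, the open offset $\{\delta_A<r\}$ deformation retracts onto $S$. If $A$ is compact and $t$ denotes the right-hand side of (4), then there is a polynomial $Q$ of degree at most $d$ such that*
$$Q(s-t)\le\operatorname{vol}(A_s)\le Q(s)\qquad\text{for }t<s<\rho.$$

*Proof of Corollary 1.* Retract $\{\delta_S<\rho\}$ along the segments to nearest points of $S$. For the second statement, use $S_{s-t}\subseteq A_s\subseteq S_s$ and the Steiner formula for $S$ [14, Theorem 5.6]. ∎

### 3.2 An improved bound in the plane

The set in Theorem 1 thickens $A$ by about $2\beta$ in every direction, which accounts for the loss in (3). In the plane, it suffices to bridge the small gaps in $A$ and then take a hull.

**Theorem 2.** *Let $A\subseteq\mathbb R^2$, $\beta>0$ and $52\beta\le r<\operatorname{reach}_\beta(A)$. Let $A'$ be the union of $A$ and all segments of length at most $4\beta$ with endpoints in $A$. Define*
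$$r':=\sqrt{r^2-102\beta^2},\qquad S':=D_{r',r'}(A').$$
*Then $A\subseteq S'$, $d_H(A,S')\le(C+1)\beta$, and*
$$\operatorname{reach}(S')\ge r'\ge r-52\beta^2/r.$$

The proof is in Section 5. Repeated bisection deforms each chord of $A'$ of length at most $2r'$ into a path in $A'$, without passing over the centre of an empty disc of radius $r'$. A failure of the reach bound would produce two such centres that obstruct the deformation.

### 3.3 Two-sided bounds for point cloud data

Let $\hat A\subset\mathbb R^d$ consist of $n$ points. A sample gives no lower bound on the reach of an unknown set, so the natural target is the largest reach compatible with the data at tolerance $\epsilon>0$,
$$\operatorname{fit}_\epsilon(\hat A):=\sup\{\operatorname{reach}(S):\ S\text{ closed},\ \hat A\subseteq S\subseteq\hat A_\epsilon\}.$$
By [10, Theorem 4], this is at most
$$\widehat{\operatorname{rch}}{}^{(\epsilon)}(\hat A):=\inf\Big\{g_{|a_2-a_1|}(x-\epsilon):\ a_1,a_2\in\hat A,\ x=\delta_{\hat A}\Big(\frac{a_1+a_2}2\Big)>\epsilon\Big\}.$$
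Theorem 1 supplies the converse. It shows that $\operatorname{reach}_\beta(\hat A)$, which takes $O(n^3d)$ operations to compute, brackets the target up to a change of tolerance.

**Corollary 2.** *Let $0<\epsilon<\beta$ and $t:=\beta(\log_2d+C)$. If $\operatorname{reach}_\beta(\hat A)>4\beta$, then*
$$\Big(1-\frac\epsilon\beta\Big)\operatorname{fit}_\epsilon(\hat A)\le\Big(1-\frac\epsilon\beta\Big)\widehat{\operatorname{rch}}{}^{(\epsilon)}(\hat A)\le\operatorname{reach}_\beta(\hat A)\le\operatorname{fit}_t(\hat A)+3\beta.$$

*Proof of Corollary 2.* The middle inequality holds because $xg_\alpha(x)\ge(x-\epsilon)g_\alpha(x-\epsilon)$. For the last one, let $r\nearrow\operatorname{reach}_\beta(\hat A)$ in Theorem 1. ∎

**Remark 2.** Membership in the set $S$ of Theorem 1 is decided by a convex program. With $F$ as in (6),
$$c\in S\iff\max_{B(c,\rho)}F\le r^2-\rho^2.$$
Indeed, the inequality gives $\delta_A<r$ on $B^\circ(c,\rho)$. Conversely, let $c\in S$. At a maximizer $y$ on the sphere, $F(y)\le r^2-\rho^2$ because $\delta_A(y)\le r$. At an interior maximizer, (7), (1) and Lemma 2(b) give $F(y)=V\le2\ell^2=r^2-\rho^2$. For $A=\hat A$, the program has $n$ linear constraints and one ball constraint.

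## 4 Optimality of the bounds

### 4.1 The Hausdorff distance

The example here is the entropy graph that [13] uses for convex hulls. We scale it so that any superset of large reach must come close to the barycentre of its vertices.

**Proposition 1.** *Let $4\le n\le d$ and $n(\log_2n)^2\le r/\beta$. There is a compact $A\subset\mathbb R^d$ with $\operatorname{reach}_\beta(A)=\infty$ such that every closed $S\supseteq A$ with $\operatorname{reach}(S)\ge r/2$ satisfies $d_H(A,S)\ge\beta(\log_2n-4)$.*

*Proof of Proposition 1.* Put $k=\log_2n$, $\gamma=\beta(1-1/k)$ and $L=\sqrt{r\beta}$. For a probability vector $p\in\mathbb R^n$, let $\operatorname{Ent}(p)=-\sum_ip_i\log_2p_i$. Let $A$ be the set of all points $(Lp,\gamma\operatorname{Ent}(p))$. It lies in an $n$-dimensional affine space, which we place in $\mathbb R^d$. Since
$$0\le\operatorname{Ent}\Big(\frac{p+q}2\Big)-\frac{\operatorname{Ent}(p)+\operatorname{Ent}(q)}2\le1,$$
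all midpoints of $A$ lie within $\gamma<\beta$ of $A$. Hence $\operatorname{reach}_\beta(A)=\infty$.

Let $u$ be the uniform probability vector. The point $x=(Lu,0)$ is the average of the points $(Le_i,0)\in A$, with variance less than $r\beta\le r^2/16$. Lemma 1(a) gives $\delta_S(x)\le2\beta$.

If $\operatorname{Ent}(p)\ge k-1$, then $\gamma\operatorname{Ent}(p)\ge\beta(k-2)$. Otherwise, Jensen's inequality gives $|p|^2\ge2^{-\operatorname{Ent}(p)}>2/n$, so that $L|p-u|>\sqrt{r\beta/n}\ge\beta k$. Thus $\delta_A(x)\ge\beta(k-2)$, and the result follows. ∎

Taking $n=d$ shows that (4) is sharp up to the value of $C$ when $d(\log_2d)^2\le r/\beta$. In general, if $N=\min\{d,r/\beta\}$ is large, then $n=\lfloor N/(\log_2N)^2\rfloor$ gives the lower bound $\beta(\log_2N-2\log_2\log_2N-O(1))$.

### 4.2 The loss of reach

The losses in Theorems 1 and 2 remain necessary even if the approximating set need not contain $A$ and may lie much farther from it.

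**Theorem 3.** *There is an absolute constant $c\in(0,1/2)$ such that the following holds whenever $0<\beta\le cr$.*

*(a) There is a closed $A\subset\mathbb R^2$ with $\operatorname{reach}_\beta(A)\ge r$ such that every closed $S\subseteq\mathbb R^2$ with $d_H(A,S)\le r/2$ satisfies $\operatorname{reach}(S)\le r-\beta^2/(32r)$.*

*(b) For each $d\ge3$, there is a closed $A\subset\mathbb R^d$ with $\operatorname{reach}_\beta(A)\ge r$ such that every closed $S\subseteq\mathbb R^d$ with $d_H(A,S)\le c\sqrt{r\beta}$ satisfies $\operatorname{reach}(S)\le r-c\beta$.*

We describe the two sets here, and bound $\operatorname{reach}(S)$ in Section 5.

**Example 1 (Staggered rows).** Let $L=\sqrt{4r^2-\beta^2/4}$ and
$$A=\{((i+j/2)\beta,\ jL):\ i,j\in\mathbb Z\}.$$
Distinct rows are at distance at least $2r$, and midpoints within a row are at distance at most $\beta/2$ from $A$. By Lemma 2(c), $\operatorname{reach}_\beta(A)\ge r$.

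**Example 2 (Jammed arcs).** Take $r=1$, and let $\theta=\sqrt\beta$ be small. The set will consist of short arcs of radius less than 1, held in place by chains of points spaced exactly 2 apart.

*The planar framework.* Put $P=\sqrt{65/2}$, $H=\sqrt{7/2}$, and
$$E_0=(-P,-3H),\quad E_1=(P,H),\quad E_2=(-P,H),\quad E_3=(P,-3H).$$
Then $|E_i|=2N_i$, where $(N_0,N_1,N_2,N_3)=(4,3,3,4)$, and
$$3E_1=E_3-2E_0,\qquad3E_2=E_0-2E_3.\tag{8}$$
The segments $[\lambda,\lambda+E_i]$, for $\lambda\in2P\mathbb Z\times4H\mathbb Z$, form a plane graph $G$ in which one interior point of each lattice rectangle is joined to its four corners. Mark points on each edge at intervals of length 2, endpoints included.

Two marked points that are not consecutive on an edge are more than 2 apart. To see this, note that the faces of $G$ are convex kites with sides $6,6,8,8$. All their angles exceed $\pi/3$, the largest cosine being $11/24$. This settles the case of two edges with a common vertex. It also shows that every vertex is at distance more than 4 from the edges not containing it. The only remaining pairs consist of two midpoints of long edges, and these are at least $P>2$ apart.

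*Arcs and chains.* Identify the plane with $\{0\}\times\mathbb R^2\subset\mathbb R^3\subseteq\mathbb R^d$. Let $R=H/3$, and define
$$p(t)=(R\sin t,\ 0,\ R(1-\cos t)),\qquad\Omega=\{p(t):|t|\le3\theta/2\}.$$
For $i=0,\dots,3$, let $t_i=(i-\frac32)\theta$ and $p_i=p(t_i)$. Set
$$q_{i,1}=\tfrac13E_i\quad(i=1,2),\qquad q_{i,1}=p_i+\tfrac14(3H\sin t_i,\ \mp P,\ -3H\cos t_i)\quad(i=0,3),$$
with the upper sign for $i=0$. For $1\le j<N_i$, let $q_{i,j}=q_{i,1}+(j-1)E_i/N_i$.

For each $i$, we have $\delta_\Omega(q_{i,1})=|q_{i,1}-p_i|=2$. For $i=1,2$, this is because $q_{i,1}$ lies on the axis of the circle containing $\Omega$. For $i=0,3$, it is because the projection of $q_{i,1}$ to the plane of that circle lies on the outward normal at $p_i$.

*The periodic set.* The points $q_{0,2}$ and $q_{3,2}$ have the same last coordinate $\zeta=-3H/2+O(\theta^2)$. Let $\mathcal G$ be the group generated by the translations by $(0,2P,0)$ and $(0,0,H-2\zeta)$, and by the half-turn $(x,v)\mapsto(x,E_1-v)$ of $\mathbb R\times\mathbb R^2$. It acts trivially on any further coordinates. For each $i$, it contains a half-turn $\iota_i$ with $\iota_i(q_{i,j})=q_{i,N_i-j}$. Thus
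$$p_i,\ q_{i,1},\ \dots,\ q_{i,N_i-1},\ \iota_i(p_i)\tag{9}$$
is a chain from $\Omega$ to $\iota_i(\Omega)$. Each of its links has length 2 and equals $E_i/N_i+O(\theta)$ as a vector.

Let $A$ be the union of the $\mathcal G$-images of $\Omega$ and of the points $q_{i,j}$. Its pieces are one arc for each vertex of $G$ and one point for each other marked point. Pieces that are consecutive on a chain are at distance exactly 2. As $\theta\to0$, the periods converge to those of $G$, and the pieces converge to the marked points. So all other pairs of pieces are more than 2 apart when $\theta$ is small. Finally, midpoints of $\Omega$ lie within $\frac98R\theta^2<\beta$ of $\Omega$. By Lemma 2(c), $\operatorname{reach}_\beta(A)\ge1$.

**Remark 3.** Theorems 1–3 determine the order of the loss, but not its best constant. For $d\ge3$ and $\beta/r\to0$, they place the worst-case loss between $c\beta$ and $r-\rho=(2+o(1))\beta$.

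## 5 Proofs and technical results

*Proof of Lemma 3.* Rescale so that $r=1$. Put $L=\log_2\min\{d,1/\beta\}$, and let $e$ be the maximum of $\delta_A$ on $\operatorname{conv}T$. Then $e\le2\ell\le3\sqrt\beta$, which proves the lemma for $\beta$ above any fixed positive constant. We may therefore assume that
$$8\ell\,(\log_2(1/\beta)+3)^2\le1.\tag{10}$$

Let $x_1,x_2\in\operatorname{conv}T$, and choose nearest points $a_1,a_2\in A$. Then $|a_1-a_2|/2\le\ell+e\le3\ell\le1/2$. Since $\varphi_1(\ell)=\beta$ and $\varphi_1'\le4\ell$ on $[0,3\ell]$, Lemma 2(a) gives
$$\delta_A\Big(\frac{x_1+x_2}2\Big)\le\frac{\delta_A(x_1)+\delta_A(x_2)}2+\eta,\qquad\eta:=\beta+4\ell e.\tag{11}$$
By [12, Theorem 2.3 and Remark 2.7], a bounded function on $\operatorname{conv}T\subseteq\mathbb R^d$ that vanishes on $T$ and satisfies this midpoint inequality is at most $\eta(\log_2d+2)$.

A second bound comes from Maurey's sampling argument [18]. Any $x\in\operatorname{conv}T$ is the mean of a distribution on $T$ with variance at most $2\ell^2\le4\beta$. Let $k=\lceil\log_2(1/\beta)\rceil$. The average of $2^k$ independent samples has mean square distance at most $4\beta^2$ from $x$. So some average of $2^k$ points of $T$ lies within $2\beta$ of $x$. Iterating (11) over $k$ levels gives $\delta_A(x)\le k\eta+2\beta\le\eta(\log_2(1/\beta)+3)$.

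Together, the two bounds give $e\le(L+3)(\beta+4\ell e)$. By (10), we first obtain $e\le2(L+3)\beta$, and then
$$e\le(L+3)\beta+8\ell(L+3)^2\beta\le(L+4)\beta.\qquad∎$$

For the next lemma we use the notation of Theorem 2. The set $A'$ is closed, and $r\ge52\beta$ implies $r'>r-\beta$ and $r-r'\le52\beta^2/r$. Write $K'=K_{r'}(A')$ and $U=\mathbb R^2\setminus K'$.

**Lemma 4.** *Let $a,b\in A'$ with $|a-b|\le2r'$. Then $[a,b]\subseteq U$, and $[a,b]$ is homotopic in $U$, with endpoints fixed, to a path in $A'$. Consequently, no path that avoids $A'$ and has both endpoints in $K'$ meets $[a,b]$ exactly once, transversally.*

*Proof of Lemma 4.* Let $h_0=\sqrt{r^2-100\beta^2}=\sqrt{r'^2+2\beta^2}$. If $m$ is the midpoint of two points of $A$ at distance at most $2h_0$, then Lemma 2(a) gives $\delta_A(m)\le r-10\beta<r'-9\beta$. Hence
$$B(m,9\beta)\subseteq U.\tag{12}$$

We first prove the homotopy statement for $a,b\in A$ with $h:=|a-b|/2\le h_0$. If $h\le2\beta$, then $[a,b]\subseteq A'$. Otherwise, let $m$ be the midpoint and let $m'\in\Gamma_A(m)$. The points $a,m',b$ lie in $B(m,h)$. If their triangle contained some $y\in K'$, then (1) would give $|m-y|^2\le h^2-r'^2\le2\beta^2$, contrary to (12). So $[a,b]$ is homotopic in $U$ to $[a,m']$ followed by $[m',b]$. These two segments have half-length at most
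$$\tfrac12\big(h+\max\{\beta,\varphi_r(h)\}\big)\le\tfrac12\big(1+\max\{\tfrac12,\varphi_r(h_0)/h_0\}\big)\,h.$$
The factor multiplying $h$ is a fixed number less than 1. After finitely many rounds of bisection, all segments therefore lie in $A'$.

Now let $a,b\in A'$ with $|a-b|\le2r'$. Each lies on a segment, possibly degenerate, of length at most $4\beta$ with endpoints in $A$. Applying (1) twice, we can choose an endpoint $a^*$ of the first segment and then an endpoint $b^*$ of the second so that
$$|a^*-b^*|^2\le|a^*-b|^2+4\beta^2\le|a-b|^2+8\beta^2\le4h_0^2.$$
Suppose that $y\in K'\cap\operatorname{conv}\{a,a^*,b^*,b\}$. Then $y$ is within $4\beta$ of a point $y'\in[a^*,b^*]$, which is at distance at least $r'-4\beta$ from both $a^*$ and $b^*$. So $y'$ is within $h_0-r'+4\beta\le5\beta$ of their midpoint, again contrary to (12). Thus $[a,b]$ is homotopic in $U$ to the polygonal path through $a,a^*,b^*,b$. Its outer segments lie in $A'$, and the first case applies to the middle one.

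For the last statement, close up $[a,b]$ with the path in $A'$. The resulting loop is null-homotopic in $U$, so it has winding number 0 about every point of $K'$. A single transversal crossing would change the winding number by $\pm1$. ∎

*Proof of Theorem 2.* By (1), every point of $K_r(A)$ is at distance at least $\sqrt{r^2-4\beta^2}\ge r'$ from $A'$. Hence $K_r(A)\subseteq K'$. Since $\rho\le r-\beta<r'$, it follows that $A\subseteq A'\subseteq S'\subseteq D_{r,\rho}(A)$. The Hausdorff bound now follows from (4).

Suppose that some point $z$ has two nearest points $p\ne q$ in $S'$, at distance $s<r'$. Let $\nu=(z-p)/s$, and let $N$ be the closed set of unit vectors $n$ with $p+r'n\in K'$. For $n\in N$, the disc $B^\circ(p+r'n,r')$ misses $S'$. The disc $B^\circ(p+r'\nu,r')$ contains $q$, so $\nu\notin N$. Let $J$ be the component containing $\nu$ of the complement of $N$ in the unit circle.

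We claim that $J$ has length at most $\pi$. Otherwise, it contains a closed half-circle whose midpoint $e$ satisfies $\langle e,\nu\rangle>0$. For small $\epsilon>0$, the point $p+\epsilon e$ lies in $B^\circ(z,s)$, hence outside $S'$. So there is $y_\epsilon\in K'$ with
$$|y_\epsilon-p-\epsilon e|<r'\le|y_\epsilon-p|.$$
Any limit point $n$ of $(y_\epsilon-p)/r'$ as $\epsilon\to0$ lies in $N$ and satisfies $\langle n,e\rangle\ge0$, a contradiction.

Let $n_1\ne n_2$ be the endpoints of $J$. Put $y_i=p+r'n_i\in K'$ and $D_i=B^\circ(y_i,r')$. For unit vectors $e,n$ and $t>0$,
$$p+te\in B^\circ(p+r'n,r')\iff t<2r'\langle e,n\rangle.\tag{13}$$

**Case 1:** $p\in A'$. Since $\nu\notin N$, the disc $B^\circ(p+r'\nu,r')$ contains a point $b=p+te$ of $A'$, with $|e|=1$ and $0<t<2r'$. As $b\notin D_1\cup D_2$, Equation (13) shows that $e$ is closer to $\nu$ than to $n_1$ or $n_2$. Hence $e\in J$.

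Consider the path that runs straight from $y_1$ to $p+\epsilon n_1$, follows the arc $p+\epsilon J$, and runs straight from $p+\epsilon n_2$ to $y_2$. Every vector in the closure of $J$ makes an acute angle with one of $n_1,\nu,n_2$. So for small $\epsilon$, the path lies in $D_1\cup B^\circ(z,s)\cup D_2$ and avoids $A'$. It meets $[p,b]$ exactly once, transversally, which contradicts Lemma 4.

**Case 2:** $p\notin A'$. Let $I$ be the component of $\partial D_1\setminus A'$ containing $p$. If $I$ subtended an angle greater than $\pi$, it would contain a closed half-circle with $p$ in its interior. By (2), moving $y_1$ slightly towards the midpoint of that half-circle would keep it in $K'$. The move would also bring $y_1$ closer than $r'$ to $p$, contrary to $p\in S'$.

So $I$ subtends an angle of at most $\pi$, and it has endpoints $a\ne b$ in $A'$. The angle is less than $\pi$, because $y_1\notin[a,b]$ by Lemma 4. Hence $[y_1,p]$ crosses $[a,b]$ transversally, and $n_1$ points into the angle $apb$.

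If $[p,y_2]$ also met $[a,b]$, then $n_2\ne n_1$ would point into the same closed angle. It would then be strictly closer than $n_1$ to the direction of $a-p$ or of $b-p$. Since $a,b\in\partial D_1$, Equation (13) would place $a$ or $b$ in $D_2$, which is impossible. Thus the path $[y_1,p]\cup[p,y_2]$, which avoids $A'$, meets $[a,b]$ exactly once, transversally. This again contradicts Lemma 4.

No such $z$ exists, so $\operatorname{reach}(S')\ge r'$. ∎

*Proof of Theorem 3(a).* Let $A$ be as in Example 1. We may assume $\operatorname{reach}(S)>3r/4$. The set $S$ lies in the disjoint horizontal strips of half-width $r/2$ about the rows. Choose a point of $S$ within $r/2$ of each point of the $j$th row. Consecutive choices are at distance at most $r+\beta\le3r/2$, so Lemma 1(b) joins them by paths in $S$. Hence $S$ contains a point $(0,y_j)$ with $|y_j-jL|\le r/2$.

Points in different strips cannot be joined in $S$, so Lemma 1(b) also gives $y_{j+1}-y_j\ge2\operatorname{reach}(S)$. Averaging over $j$ yields $\operatorname{reach}(S)\le L/2\le r-\beta^2/(32r)$. ∎

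*Proof of Theorem 3(b).* Let $r=1$, and let $A$ be as in Example 2. Let $\epsilon>0$ be a small absolute constant, and let $\theta\le\epsilon$. Suppose that
$$d_H(A,S)\le\epsilon\theta\qquad\text{and}\qquad\operatorname{reach}(S)\ge\tau:=1-\epsilon\theta^2.$$
A contradiction will prove the statement with $c=\epsilon^2$. All implied constants below are absolute. The weights $(\omega_0,\omega_1,\omega_2,\omega_3)=(1,3,3,1)$ play the role of an equilibrium stress, as in the rigidity theory of packings [9].

**Step 1: flattening an arc pushes its chains outwards.** Choose $s_0,s_3\in S$ within $\epsilon\theta$ of $p_0,p_3$. Then choose $s_1,s_2\in S$ to minimize $\sum_{i=0}^2|s_{i+1}-s_i|^2$. The minimum is at most $|s_3-s_0|^2=O(\theta^2)$. For $i=1,2$, minimality makes $s_i$ a point of $S$ nearest to $(s_{i-1}+s_{i+1})/2$. Write $\Delta^2s_i=s_{i-1}-2s_i+s_{i+1}$ and $h_i=|s_{i+1}-s_{i-1}|/2=O(\theta)$. By Lemma 1(a),
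$$|\Delta^2s_i|\le2\varphi_\tau(h_i)=h_i^2+O(\theta^4).$$

The displacements $u_i=s_i-p_i$ therefore satisfy $\Delta^2u_i=O(\theta^2)$. Since $|u_0|,|u_3|\le\epsilon\theta$, all four are $O(\epsilon\theta)$. It follows that $h_i=R\theta+O(\epsilon\theta)$, and so
$$|\Delta^2s_i|\le R^2\theta^2+O(\epsilon\theta^2).$$
In contrast, $\Delta^2p_i=(0,0,R\theta^2)+O(\theta^3)$. The vectors $E_0$ and $E_3$ have length 8 and third coordinate $-3H=-9R$. Using (8), we obtain
$$\sum_{i=0}^3\omega_i\langle E_i,u_i\rangle=\langle E_0,\Delta^2u_1\rangle+\langle E_3,\Delta^2u_2\rangle\ge2(9-8)R^2\theta^2-O(\epsilon\theta^2).$$

The same argument applies to each arc $g(\Omega)$, $g\in\mathcal G$. Put $E_i^g=E_i$ if $g$ is a translation, and $E_i^g=-E_i$ if $g$ is a half-turn. We obtain displacements $u_i^g=O(\epsilon\theta)$ such that $g(p_i)+u_i^g\in S$ and
$$\sum_{i=0}^3\omega_i\langle E_i^g,u_i^g\rangle\ge2R^2\theta^2-O(\epsilon\theta^2).\tag{14}$$

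**Step 2: a chain can hardly be compressed.** Fix $g$ and $i$, and put $g'=g\iota_i$ and $N=N_i$. Let $x_0,\dots,x_N$ be the image under $g$ of the chain (9), so that $x_0=g(p_i)$ and $x_N=g'(p_i)$. Set $w_0=u_i^g$ and $w_N=u_i^{g'}$. For $0<j<N$, choose $w_j$ with $|w_j|\le\epsilon\theta$ and $x_j+w_j\in S$.

Points of $S$ near different pieces of $A$ cannot be joined in $S$. By Lemma 1(b),
$$|x_{j+1}-x_j+w_{j+1}-w_j|^2\ge4\tau^2\ge4-8\epsilon\theta^2.$$
Since $|x_{j+1}-x_j|=2$, this gives $\langle x_{j+1}-x_j,\,w_j-w_{j+1}\rangle\le O(\epsilon\theta^2)$. Replacing $x_{j+1}-x_j$ by $E_i^g/N$ changes the left-hand side by $O(\theta\cdot\epsilon\theta)$. Summing over $j$ and using $E_i^{g'}=-E_i^g$, we find
$$\langle E_i^g,u_i^g\rangle+\langle E_i^{g'},u_i^{g'}\rangle\le O(\epsilon\theta^2).\tag{15}$$

**Step 3: averaging.** Sum (14) over the $2n^2$ arcs in an $n\times n$ block of period cells. The two ends of a chain carry the same weight $\omega_i$. So the terms on the left pair up as in (15), except for $O(n)$ boundary terms of size $O(\theta)$. Dividing by $2n^2\theta^2$ and letting $n\to\infty$ gives $2R^2\le O(\epsilon)$, which is false for small $\epsilon$. ∎
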